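# A Dichotomy for Maximum Flows with Disjunctive Constraints on Topologically Closed Classes of Acyclic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the maximum flow problem with conflict graph (*MFCG*), given pairs of arcs must not both carry flow. With a forcing graph (*MFFG*) they must not both be empty. Pferschy and Schauer showed that *MFCG* is strongly $\mathcal{NP}$-hard on disjoint $s$-$t$ paths, whereas integer *MFFG* is trivial there and becomes hard when one arc is added.

We classify both problems, with arbitrary capacities and constraints, on every class of acyclic networks that is closed under taking subnetworks, subdividing arcs and undoing subdivisions. Call a network *thin* if it is the union of two source-sink paths. *MFCG* is polynomially solvable if the networks of the class decompose into a bounded number of thin pieces, and strongly $\mathcal{NP}$-hard otherwise. The same criterion governs integer *MFFG*, except that pieces running from $s$ to $t$ are not counted.

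For *MFFG* in arbitrary digraphs we also determine how fractional a flow must be for the problem to become tractable. Suppose that a feasible $1/p$-integral flow misses the unconstrained maximum by at most $k/p$. For $q\ge p$ and $k'\ge k$, finding a feasible $1/q$-integral flow that misses it by at most $k'/q$ is polynomial if $q\ge 2p$ and $k'\ge 2k-1$, and $\mathcal{NP}$-hard otherwise.

**Keywords:** maximum flow problem; conflict graph; forcing graph; complexity dichotomy

## 1 Introduction

We consider two problems introduced by Pferschy and Schauer [13]. Let $G=(N,A)$ be a digraph with $m$ arcs, positive integer capacities $u_a$, a source $s$ and a sink $t$. Parallel arcs are allowed. We write $f(x)$ for the value of a flow $x$ and $f_{MF}$ for the maximum flow value. An undirected graph $H=(A,E)$ restricts the feasible flows in one of two ways.

- In *MFCG*, $H$ is a *conflict graph*: every edge $(a,\bar a)\in E$ requires $x_a=0$ or $x_{\bar a}=0$.
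- In *MFFG*, $H$ is a *forcing graph*: every edge $(a,\bar a)\in E$ requires $x_a+x_{\bar a}>0$.

The task is to find a feasible flow of maximum value, or to report that no feasible flow exists. Following [13], $H$ is a *2-ladder* if its edges are pairwise disjoint, and *MFLB* is the maximum flow problem with lower bounds. *MFLB* is polynomially solvable, and a feasible instance with integer bounds has an integer optimum [1].

It is shown in [13] that disjoint $s$-$t$ paths are hard for *MFCG* and easy for integer *MFFG*, and that one more arc in front of the source makes integer *MFFG* hard as well. This leaves open which other network structures cause hardness, and whether the two problems differ anywhere else. We need some terminology to state the answers.

Except in Section 5, a *network* is an acyclic digraph in which every node and arc lies on an $s$-$t$ path. Nodes other than $s$ and $t$ are *inner* nodes. A *subnetwork* is a nonempty union of $s$-$t$ paths, and $G$ *contains* its subnetworks. *Suppressing* a node of indegree and outdegree one is the inverse of subdividing an arc.

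**Definition 1** *A class of networks is* closed *if it is closed under isomorphism, taking subnetworks, subdividing arcs and suppressing nodes.*

Examples are the disjoint paths, the series-parallel networks and the planar networks. A class restricts only the digraph. The capacities and $H$ remain arbitrary.

**Definition 2** *A network is* thin *if it is the union of two, possibly equal, source-sink paths. A* decomposition *of $G$ is a partition of its arcs into thin networks, called* pieces, *each with its own source and sink, such that an inner node of a piece belongs to no other piece. A* through piece *has source $s$ and sink $t$. Let $\sigma(G)$ be the least number of pieces in a decomposition, and $\sigma^*(G)$ the least number of pieces other than through pieces.*

Our main result is that on every closed class:

- *MFCG* is polynomially solvable if $\sigma$ is bounded, and strongly $\mathcal{NP}$-hard otherwise (Theorem 2);
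- integer *MFFG* is polynomially solvable if $\sigma^*$ is bounded, and strongly $\mathcal{NP}$-hard otherwise (Theorem 4).

Both lower bounds hold for 2-ladders. They rest on a structure theorem (Theorem 1): a network with large $\sigma^*$ contains a large member of one of three families, the first of which generalizes the construction of [13]. It follows that the two criteria can disagree only on classes that contain all disjoint-path networks.

The two problems also differ on the tractable side. Given a decomposition into $c$ pieces, integer *MFFG* takes time $3^c$ times a polynomial. For *MFCG* the exponent must grow almost linearly in $c$ under the Exponential Time Hypothesis (Theorem 3).

Finally, [13] contrasts integer *MFFG* with the tractable version in which flow values are arbitrary. Theorem 5 gives the exact transition between them in arbitrary digraphs. One consequence is that the polynomial test of [13, Th. 6] extends by exactly one step, unless $\mathcal P=\mathcal{NP}$ (Corollary 2).

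### 1.1 Related Literature

The closest work is [13], whose theorem numbers we quote from the preprint. Its journal version adds hardness of *MFCG* for disjoint paths of length three and inapproximability results. Exact methods for *MFCG* are developed in [14] and [11]. Paths, trees and matchings under both kinds of constraints are treated in [5].

Deciding whether *MFCG* has a positive optimum is the problem of finding a path that avoids forbidden pairs. It is $\mathcal{NP}$-complete in acyclic digraphs [7]. The tractable cases in [8] and [9] restrict the relative positions of the pairs, and the polynomial cases in [3] for paths with forcing graphs restrict $H$. We know of no earlier classification of either flow problem over all closed classes of networks.

The reductions behind Theorems 2 and 4 adapt those of [13] and [7]. What is new is that they apply to every closed class on which our algorithms fail. The Wheatstone bridge below is Duffin's obstruction to being series-parallel [6].

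Section 5 uses the $(2+\varepsilon)$-SAT theorem of Austrin, Guruswami and Håstad [2] and a rounding idea of Brakensiek and Guruswami [4]. The hardness of approximating vertex cover within $2-\varepsilon$, announced in [12], gives an asymptotic factor of two through reductions like that of [13]. The threshold $2k-1$ in Theorem 5 is exact for every fixed $k\ge1$ and does not rely on [12].

## 2 Unavoidable Subnetworks

### 2.1 Bundles, Chains and Fans

The two paths defining a thin network visit their common nodes in the same order. We call these nodes *joints*, and the portion between two consecutive joints a *link*. A link is either a single arc or a *double link*, which consists of two internally disjoint paths. These one or two paths are its *sides*.

The sources and sinks of the pieces of a decomposition are its *terminals*. Any node can be made a terminal at the cost of at most four additional pieces. For a joint, cut the piece there. Otherwise cut out the link containing the node, separate its two sides, and cut one side at the node.

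The *width* of a network is the least number of $s$-$t$ paths covering all arcs. A *dicut* is a node set $X$ with $s\in X$ and $t\notin X$ that no arc enters. Its arcs are those leaving $X$, and every $s$-$t$ path uses exactly one of them. By the min-flow max-cut theorem, the width equals the largest number of arcs of a dicut.

Group the arcs of $G$ by the equivalence relation generated by sharing an inner node. The classes are subnetworks, called the *parts* of $G$, and $G$ is their parallel composition. A network with only one part is *prime*.

**Definition 3** *Let $r\ge2$.*

- *An* $r$-bundle *is a network consisting of an out-tree rooted at $s$, a node-disjoint in-tree rooted at $t$, and $r$ arcs from the first tree to the second, called* rungs. *It is* throttled *if only one arc leaves $s$ or only one arc enters $t$.*
- *An* $r$-chain *is a series composition of $r$ 3-bundles and any number of single arcs.*
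- *A* knot *is a prime 3-bundle. An* $r$-fan *is a parallel composition of $r$ knots.*

An $r$-bundle has exactly $r$ $s$-$t$ paths, one through each rung. Disjoint paths form a bundle, and the extra arc of [13] throttles it. The *Wheatstone bridge* $W$ has the arcs $(s,v),(v,t),(s,w),(w,t)$ and the *middle arc* $(v,w)$. It is a knot with rungs $(v,t),(v,w),(s,w)$.

**Lemma 1**

*(a) A network of width at least $r$ contains an $r$-bundle.*

*(b) A prime network that is not thin contains a knot.*

*(c) A knot is throttled or a subdivision of $W$.*

**Proof.** (a) Take $r$ arcs of a dicut $X$ as rungs. Paths from $s$ to their tails stay in $X$. Add such paths one after another, each starting from its last node that is already present. This gives an out-tree in $X$. The in-tree is built symmetrically outside $X$.

(b) Let $T=P_1\cup P_2$ be inclusion-maximal among the unions of two $s$-$t$ paths with a common inner node, and let $z$ be such a node. Since $G$ is prime and $G\neq T$, some arc outside $T$ is incident with an inner node $v$ of $T$. By symmetry assume that the arc leaves $v$ and that $v$ lies on $P_1$. Let $P_3$ follow $P_1$ to $v$, take this arc and continue to $t$.

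The network $T\cup P_3$ is prime, so by maximality it is not thin. Hence it has a dicut $X$ with three distinct arcs $e_i\in P_i$. The first arc $a$ of $P_1$ also lies on $P_3$, so it is none of them. In the construction of (a), use $P_1$ and $P_3$ to reach the tails of $e_1$ and $e_3$. The bundle paths through these two rungs then share $a$.

If $z\in X$, reach the tail of $e_2$ along $P_1$ up to $z$ and then along $P_2$. All three bundle paths share $a$. If $z\notin X$, build the in-tree first from the paths that lead from the heads of $e_1$ and $e_2$ to $z$ and then follow $P_1$. The bundle paths through $e_1$ and $e_2$ share their last arc. In both cases the bundle is prime.

(c) Two paths of a bundle share an inner node exactly if they share their first or their last arc. In a knot that is not throttled, one pair of paths must therefore share the first arc, a different pair must share the last arc, and there is no other coincidence. This describes a subdivision of $W$. $\square$

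### 2.2 Networks of Bounded Width

**Lemma 2** *There is a function $g$ such that $\sigma(G)\le g(w,r)$ for every network $G$ of width at most $w$ that contains neither a throttled $r$-bundle nor an $r$-chain.*

**Proof.** We use induction on $w$, with $g(1,r)=1$. Write $G=G'\cup P$, where $P$ is an $s$-$t$ path and $G'$ is a union of $w-1$ such paths. Take a decomposition of $G'$ into $c\le g(w-1,r)$ pieces, and fix a topological order $\prec$ of $G$.

Cut $P$ at all nodes of $G'$. The resulting segments that are not arcs of $G'$ are called *ears*. They are internally disjoint from $G'$ and from each other, and each ends no later than the next one starts.

An ear from $x$ to $y$ is *internal* to a piece $T$ if both $x$ and $y$ are inner nodes of $T$. Its *window* consists of the links of $T$ between the last joint $\preceq x$ and the first joint $\succeq y$. The ear is *harmful* if its window contains a double link, and *harmless* otherwise.

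*Step 1: refining the decomposition until no ear is harmful.* Consider a harmful ear from $x$ to $y$, and a double link from $a$ to $b$ in its window. By the definition of the window, $a\prec y$ and $x\prec b$. The window and the ear form a network whose source and sink are the two ends of the window. Its nodes up to the later of $a$ and $x$ form a dicut. This dicut has an arc on the ear and an arc on each side of the double link. By Lemma 1(a), the window and the ear contain a 3-bundle.

Thus $r$ harmful ears of one piece with pairwise link-disjoint windows would give an $r$-chain. The windows of a piece are intervals in its sequence of links. For intervals, the largest number of disjoint members equals the least number of points meeting all of them. Hence at most $r-1$ links meet the windows of all harmful ears of the piece.

Replace the piece by the sides of these links and the stretches that remain. These are fewer than $3r$ pieces. An ear internal to one of the sides is now harmless, since a path has no double link. An ear internal to one of the stretches keeps its window, which avoids the chosen links, so it is harmless too. Treating all pieces in this way gives $c'\le 3rc$ pieces and no harmful ear.

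*Step 2: counting the ears that are not internal.* Every node is an end of at most two ears, so at most $4c'$ ears have an end at a terminal. Every other ear that is not internal leads from an inner node of a piece $T$ to an inner node of a piece $T'\ne T$.

Suppose that $4r$ ears do so for one ordered pair $(T,T')$. Each piece is covered by two paths. Hence $r$ of these ears start on one source-sink path $R$ of $T$ and end on one such path $R'$ of $T'$. Let them lead from $x_i$ to $y_i$, for $i=1,\dots,r$, in their order on $P$.

Let $Q$ be a path of $G'$ from $s$ to the source of $T$, continued along $R$ to $x_r$. Let $Q'$ follow $R'$ from $y_1$ to the sink of $T'$ and continue in $G'$ to $t$. These two paths are node-disjoint:

- the nodes of $Q$ up to the source of $T$ precede $y_1$;
- the nodes of $Q'$ from the sink of $T'$ onwards come after $x_r$;
- the remaining nodes are inner nodes of different pieces.

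So $Q$, $Q'$ and the $r$ ears form an $r$-bundle. It is throttled because $x_1\ne s$, a contradiction. Therefore at most $4c'+4rc'^2$ ears are not internal.

*Step 3: inserting the ears.* A harmless ear connects two joints between which both defining paths of its piece coincide. These segments are arc-disjoint for different ears. Rerouting one defining path over all harmless ears of the piece shows that the piece stays thin when they are added.

For every remaining ear, make both ends terminals and add the ear as a new piece. This costs at most nine pieces per ear, and so $\sigma(G)\le c'+9(4c'+4rc'^2)$. $\square$

### 2.3 Networks of Arbitrary Width

We next show that, in the absence of throttled bundles and fans, large width can only come from through pieces.

**Lemma 3** *Let $P_1,\dots,P_M$ be internally disjoint $s$-$t$ paths with $M\ge4r^2$. If some $s$-$t$ path $Q$ meets each of them in an inner node, then $G$ contains a throttled $r$-bundle or an $r$-fan.*

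**Proof.** Mark the nodes of $Q$ that are inner nodes of some $P_i$. A *connector* is a segment of $Q$ between two consecutive marked nodes that lie on different paths $P_i$ and $P_j$. The connectors define a connected graph on $\{1,\dots,M\}$. This graph has a matching of size $r$ or a vertex with $2r-1$ neighbors. Otherwise a maximal matching would show that $M\le(2r-2)(2r-1)$.

Two paths and a connector between them form a subdivision of $W$. Hence a matching of size $r$ gives an $r$-fan.

If $i$ has $2r-1$ neighbors, then by symmetry we may assume that connectors lead from $P_i$ to $r$ different paths. An initial segment of $P_i$, these connectors and the final segments of the $r$ paths form a throttled $r$-bundle. $\square$

**Lemma 4** *A network that contains neither a throttled $r$-bundle nor an $r$-fan is a parallel composition of thin networks and at most one further network, whose width is at most $54r^4$.*

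**Proof.** Choose a maximal family of internally disjoint knots in $G$. It has fewer than $r$ members. Let $I$ be the set of their inner nodes.

For each first or last arc $e$ of an $s$-$t$ path of these knots, let $G_e$ be the union of all $s$-$t$ paths of $G$ through $e$. Every bundle in $G_e$ is throttled, so $G_e$ has width less than $r$ by Lemma 1(a). The union $G_1$ of all the $G_e$ is therefore covered by fewer than $6r^2$ paths.

Every $s$-$t$ path through a node $v\in I$ lies in $G_1$. Indeed, its segment before $v$ can be continued along a knot path through $v$, and its segment after $v$ can be preceded by one. Hence $G=G_1\cup G_2$, where $G_2$ is the union of the $s$-$t$ paths that avoid $I$. Either of the two may be empty. By maximality $G_2$ contains no knot, so its parts are thin by Lemma 1(b).

Suppose that $24r^4$ parts of $G_2$ have an inner node in $G_1$. Then one of the paths covering $G_1$ meets $4r^2$ of them in inner nodes. In each of these parts choose an $s$-$t$ path through such a node. Lemma 3 now gives a contradiction.

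So $G_1$, together with the parts of $G_2$ that have an inner node in it, has width at most $6r^2+48r^4\le54r^4$. The other parts of $G_2$ are thin and share only $s$ and $t$ with this network. $\square$

### 2.4 Closed Classes

For a reduction it is not enough that hard networks exist in the class. We must also be able to construct them.

**Theorem 1** *Let $\mathcal C$ be a closed class.*

*(a) If $\sigma$ is unbounded on $\mathcal C$, then $\mathcal C$ contains an $r$-bundle for every $r$, or an $r$-chain for every $r$.*

*(b) If $\sigma^*$ is unbounded on $\mathcal C$, then $\mathcal C$ contains a throttled $r$-bundle for every $r$, or an $r$-chain for every $r$, or an $r$-fan for every $r$.*

*In each case such members can be constructed in time polynomial in $r$. The chains can be taken to start with a single arc. The fans can be taken to consist of copies of one knot, which is throttled or equal to $W$.*

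**Proof.** A member of any of the families contains members of the same family for all smaller $r$. So if all alternatives fail, they fail for a common $r$. In (a), the width is then less than $r$ by Lemma 1(a), and Lemma 2 bounds $\sigma$. In (b), Lemmas 4 and 2 give $\sigma^*\le g(54r^4,r)$. It remains to show constructibility.

After suppressing nodes a 3-bundle has at most six nodes, so there are finitely many types. If $\mathcal C$ contains arbitrarily large fans, one type $B$ occurs arbitrarily often within a single fan. Then $\mathcal C$ contains the parallel composition of $r$ copies of $B$ for every $r$, and Lemma 1(c) applies to $B$.

For chains choose $B$ in the same way. Keep $r$ copies that are neither consecutive nor at the ends, and replace every other bundle by one of its paths. After suppression we obtain the series composition arc, $B$, arc, $\dots$, $B$, arc.

For bundles we use the standard star-or-comb argument. A rooted tree with sufficiently many leaves has a node with many children or a root path with many branch nodes. So it has many leaves whose root paths either pairwise separate at the same node or leave one path at distinct nodes. Apply this to the out-tree, with the rungs attached as leaves, and then to the in-tree for the selected rungs. If both trees yield an order, make the orders equal or opposite by the Erdős–Szekeres theorem.

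Up to subdivision and suppression, we obtain an arbitrarily large bundle with rungs $(x_i,y_i)$, $i=1,\dots,r$, of the following shape:

- the $x_i$ coincide or form the path $x_1,\dots,x_r$;
- the $y_i$ coincide or form one of the paths $y_1,\dots,y_r$ and $y_r,\dots,y_1$;
- $s$ equals $x_1$ or is joined to it by an arc, and symmetrically for $t$.

One of these finitely many shapes occurs in $\mathcal C$ for infinitely many $r$. Deleting rungs other than the first and the last shows that it occurs for all $r\ge2$. All these operations keep a throttled bundle throttled. $\square$

## 3 *MFCG* on Closed Classes

### 3.1 The Dichotomy

We begin with two observations that serve for both problems.

First, as in [13], $H$ can be turned into a 2-ladder. Replace each arc of degree $d\ge1$ in $H$ by a path of $d$ arcs of the same capacity, and give each of them one of the $d$ constraints. The new instance is equivalent, and its network lies in the same closed class. Our reductions may therefore use any graph $H$.

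Second, if $\sigma(G)\le c$ (resp. $\sigma^*(G)\le c$) for a constant $c$, we can find in polynomial time a decomposition with at most $2c$ pieces (resp. pieces other than through pieces). Try every set $Z\supseteq\{s,t\}$ of at most $2c+2$ nodes. Group the arcs that are connected through nodes outside $Z$, and test whether the groups form such a decomposition. If $Z$ is the terminal set of an optimal decomposition, each piece is one group, or splits into its two sides when it is a single double link.

The *frame* of a decomposition is obtained by replacing every piece by one arc. The capacity of a side is the least capacity of its arcs.

**Theorem 2** *Let $\mathcal C$ be a closed class. If $\sigma$ is bounded on $\mathcal C$, then MFCG is polynomially solvable on $\mathcal C$. Otherwise it is strongly $\mathcal{NP}$-hard on $\mathcal C$, even for 2-ladders, and has no polynomial constant-factor approximation unless $\mathcal P=\mathcal{NP}$.*

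**Proof.** Take a decomposition into $c$ pieces. For each piece $T$ guess a number $\lambda_T$ that is zero, the capacity of a side, or the total capacity of the two sides of a link. There are $m^{O(c)}$ guesses. Introduce a Boolean variable for every side, and impose two kinds of conditions:

- in every link of $T$, the true sides have total capacity at least $\lambda_T$;
- for every edge of $H$, the sides containing its two arcs are not both true.

Each condition involves at most two variables, so this is an instance of 2-SAT. If it is satisfiable, compute a maximum flow in the frame with capacities $\lambda_T$. This flow can be routed over the true sides and is then feasible.

Conversely, given an optimal flow, call a side true if it carries flow. Let $\lambda_T$ be the minimum, over the links of $T$, of the total capacity of the true sides. All conditions hold, and $\lambda_T$ is at least the flow through $T$. So the best guess gives an optimal solution.

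If $\sigma$ is unbounded, we apply Theorem 1(a).

*Case 1: bundles.* Given a graph $\Gamma$ on $r$ vertices, use $\Gamma$ as the conflict graph on the rungs. Give the rungs capacity one and all other arcs capacity $r$. The optimum is the independence number of $\Gamma$, which is $\mathcal{NP}$-hard to approximate within any constant [15].

*Case 2: chains.* Given a 3-SAT formula with $r$ clauses, label the rungs of the $i$-th 3-bundle by the literals of the $i$-th clause. Complementary literals are in conflict, and all capacities are one. Since the chain starts with a single arc, the optimum is one if the formula is satisfiable, and zero otherwise. $\square$

### 3.2 The Exponent Must Grow

Marx [10] proved that, under the Exponential Time Hypothesis (ETH), binary constraint satisfaction instances $I$ with $k$ constraints cannot be solved in time $h(k)\,|I|^{o(k/\log k)}$ for any computable $h$. We encode such an instance with $16k$ pieces.

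For each constraint introduce a new variable whose values number its allowed pairs. The constraint becomes two equations $\xi=\pi(\xi')$, where $\xi'$ is the new variable, $\xi$ is an original one, and $\pi$ extracts the corresponding coordinate. Let all domains be initial segments of $\{1,\dots,D\}$. We obtain $4k$ inequalities $\varphi(\xi)+\psi(\xi')\ge0$ with integer functions satisfying $|\varphi|,|\psi|\le D$.

Replace $\varphi(i)$ by the two terms
$$\varphi(i)+2Di+3D^2\qquad\text{and}\qquad 3D^2-2Di,$$
and treat $\psi$ likewise. The first term is nondecreasing in $i$ and the second is decreasing. Each inequality now says that four monotone terms with values in $\{1,\dots,6D^2\}$ sum to at least $F=12D^2$.

For a term $\theta(\xi)$ build a thin network with one link for each value $i$ of $\xi$. The link consists of an arc of capacity $\theta(i)$ and a parallel *switch* of capacity $6D^2$. The switch is labeled by the interval of values greater than $i$ for a term of the first kind, and smaller than $i$ for the second kind. It is omitted if that interval is empty.

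Two switches of the same variable are in conflict if their intervals are disjoint. Compose the four networks of each inequality in parallel, and the $4k$ results in series.

**Theorem 3** *Under ETH, MFCG on a network given with a decomposition into $c$ pieces cannot be solved in time $h(c)\,|I|^{o(c/\log c)}$ for any computable $h$, where $|I|$ is the input size.*

**Proof.** We show that the inequalities have a solution exactly if there is a feasible flow of value $F$.

"$\Longrightarrow$": Allow the switches whose interval contains the value of their variable. No two of them are in conflict. By monotonicity the piece of a term $\theta(\xi)$ can then carry $\theta(\xi)$ units, so each group of four pieces can carry $F$ units.

"$\Longleftarrow$": The intervals of the used switches of a variable $\xi$ intersect pairwise, so they have a common value $i$. Set $\xi=i$. In the piece of any term $\theta(\xi)$, the switch of link $i$ is unused or missing. The piece therefore carries at most $\theta(i)$ units, and all inequalities hold. $\square$

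## 4 *MFFG* with Integer Flow Values on Closed Classes

Forcing constraints only distinguish whether a piece carries zero, one or at least two units. Moreover, nothing needs to be guessed for a through piece.

**Theorem 4** *Let $\mathcal C$ be a closed class. If $\sigma^*$ is bounded on $\mathcal C$, then integer MFFG is polynomially solvable on $\mathcal C$. Otherwise it is strongly $\mathcal{NP}$-hard on $\mathcal C$, even for 2-ladders. Given a decomposition with $c$ pieces other than through pieces, the running time is $3^c$ times a fixed polynomial.*

**Proof.** Let $u_T$ be the maximum flow value of a piece $T$, that is, the least total capacity of the sides of one of its links. The flow in a through piece can be raised to $u_T$ without lowering the flow on any arc. Every optimal solution therefore sends $u_T$ units through it, and we set $\ell_T=\min\{u_T,2\}$. For each other piece guess $\ell_T\in\{0,1,2\}$.

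Introduce a Boolean variable for every side, with these conditions:

- in every link of $T$, at most $\ell_T$ sides are true;
- for every edge of $H$, at least one of the sides containing its two arcs is true.

This is again 2-SAT. If it is satisfiable, solve *MFLB* in the frame with lower bounds $\ell_T$ and capacities $u_T$. An integer solution lifts to a feasible flow: in each link put one unit on every true side, and distribute the rest integrally within the capacities.

Conversely, given an optimal flow, let $\ell_T$ be the minimum of 2 and the flow through $T$, and call a side true if it carries flow. All conditions and bounds hold. So the best of the $3^c$ guesses gives an optimal solution.

If $\sigma^*$ is unbounded, we apply Theorem 1(b).

*Case 1: throttled bundles.* Use a graph $\Gamma$ on $r$ vertices as the forcing graph on the rungs. Give capacity $k$ to an arc that lies on all $s$-$t$ paths, and capacity $r$ to all others. As in [13], a feasible integer flow exists exactly if $\Gamma$ has a vertex cover of size at most $k$.

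*Case 2: chains, or fans of throttled knots.* Label the rungs by the literals of a 3-SAT formula as in Theorem 2. Join complementary literals in the forcing graph and set all capacities to two. Each 3-bundle then carries at most two units, so one of its rungs is empty.

In a feasible flow no two empty rungs are complementary, so making their literals true satisfies the formula. Conversely, given a satisfying assignment, select one true literal in each clause and send one unit over each of the other two rungs. All false literals carry flow, and the flow is feasible.

*Case 3: fans of copies of $W$.* Set all capacities to one and use $\Gamma$ as the forcing graph on the $r$ middle arcs. A copy of $W$ can carry two units if its middle arc is empty, and carries one unit otherwise. The optimum is $2r$ minus the vertex cover number of $\Gamma$. $\square$

If $\sigma^*$ is bounded on a closed class and $\sigma$ is not, its members contain arbitrarily many internally disjoint $s$-$t$ paths. Hence the example that separates the two problems in [13] is present in every separation.

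**Corollary 1** *On a closed class that does not contain all networks of disjoint $s$-$t$ paths, MFCG and integer MFFG are both polynomially solvable or both strongly $\mathcal{NP}$-hard.* $\square$

## 5 *MFFG* between Integer and Arbitrary Flow Values

In this section $G$ is an arbitrary digraph. A flow is *$1/q$-integral* if all its arc values are multiples of $1/q$. Its *loss* is $f_{MF}-f(x)$. For integers $1\le p\le q$ and $0\le k\le k'$ we consider the following problem.

> $MFFG(p,k;q,k')$: Given an instance that has a feasible $1/p$-integral flow of loss at most $k/p$, find a feasible $1/q$-integral flow of loss at most $k'/q$.

The required flow always exists. If $x$ is the promised flow and $x^*$ is an integer maximum flow, then $x^*+\frac pq(x-x^*)$ is one.

### 5.1 Finding a Feasible Solution

Let $q\ge2p$. We may assume that $H$ has an edge. Let $\Pi$ be the polytope of all flows with
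$$f(x)\ge f_{MF}-k/p,\qquad x_a+x_{\bar a}\ge 1/p\quad\forall\,(a,\bar a)\in E .$$

As in the rounding of [4], we first find a point of $\Pi$ with no coordinate equal to $1/(2p)$. The promised flow is such a point. So by minimizing and maximizing coordinate $a$ we find, for each arc $a$, a vertex $x^a$ of $\Pi$ with $x^a_a\ne1/(2p)$.

Start from any vertex $x$ of $\Pi$. While some coordinate $x_a$ equals $1/(2p)$, replace $x$ by $(1-\lambda)x+\lambda x^a$ with $\lambda\in\{1/m,2/m,\dots,1\}$. This repairs coordinate $a$. Each coordinate that already differs from $1/(2p)$ rules out at most one $\lambda$, so a suitable $\lambda$ exists. We finish after at most $m$ steps, with numbers of polynomial length.

Now $C=\{a: x_a>1/(2p)\}$ is a vertex cover of $H$. Put
$$\mu=\min_{a\in C}x_a,\qquad \theta=\frac1{q\mu}<\frac{2p}q\le1,\qquad z=(1-\theta)x^*+\theta x .$$
The flow $z$ sends at least $1/q$ over each arc of $C$. Its loss is at most $\theta k/p$, which is zero for $k=0$ and strictly less than $2k/q$ otherwise.

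Hence *MFLB* with lower bounds $1/q$ on $C$ is feasible. It has a $1/q$-integral optimum, which satisfies the forcing constraints and has loss at most $\max\{0,2k-1\}/q$.

### 5.2 Neither Factor Can Be Improved

We use the following theorem of [2]. For every fixed $K\ge2$, given a formula in conjunctive normal form with $2K-1$ literals per clause, it is $\mathcal{NP}$-hard to distinguish between:

- *Yes:* some assignment makes at least $K-1$ literals true in every clause.
- *No:* the formula is unsatisfiable.

Represent each clause by $2K-1$ parallel arcs, labeled by its literals. Let $D_K$ be the series composition of these groups, and join complementary literals in the forcing graph.

In a Yes instance every clause has at most $K$ false literals, so $K$ paths through $D_K$ cover all false literals. Sending $1/p$ along each of them satisfies the constraints with $K/p$ units in total.

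In a No instance, every feasible flow uses all arcs of some clause. Otherwise the literals of the empty arcs, no two of which are complementary, would satisfy the formula. A feasible $1/q$-integral flow thus sends at least $(2K-1)/q$ units through $D_K$.

*Case 1: $q\le 2p-1$.* Take $K=2p$, put one arc in front of $D_K$ and set all capacities to two. Then $f_{MF}=2$, and a Yes instance has a feasible $1/p$-integral flow of loss zero. A No instance has no feasible $1/q$-integral flow at all, since $(4p-1)/q>2$.

*Case 2: $k'\le2k-2$.* Since $k\le k'$, we have $k\ge2$. Replace the middle arc of $W$ by $D_k$ and set all capacities to $k$. Then $f_{MF}=2k$. A flow that sends $y$ units through $D_k$ has value
$$x_{sv}+x_{wt}-y\le 2k-y,$$
and any flow of $y\le k$ units through $D_k$ extends to one attaining this bound. A Yes instance therefore has a feasible $1/p$-integral flow of loss $k/p$. In a No instance every feasible $1/q$-integral flow has loss at least $(2k-1)/q>k'/q$.

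Together with Section 5.1 and the subdivision argument of Section 3.1, this proves the following.

**Theorem 5** *$MFFG(p,k;q,k')$ is polynomially solvable if $q\ge2p$ and $k'\ge2k-1$, even if these numbers are part of the input. For all other fixed $1\le p\le q$ and $0\le k\le k'$ it is $\mathcal{NP}$-hard, even for acyclic networks and 2-ladders.* $\square$

In particular, whenever a feasible integer flow exists, a feasible half-integral flow whose value is at least the integer optimum can be found in polynomial time.

### 5.3 Deciding the Size of the Loss

Consider a feasible instance, and let $q\ge m$. Impose lower bounds $1/q$ on a vertex cover $C$ of $H$. These bounds sum to at most one, and the capacities are integers. By the circulation feasibility conditions [1, Th. 6.11], the existence of a flow therefore depends on $C$ but not on $q$.

If a flow exists, the maximum value equals the minimum, over all $s$-$t$ cuts, of the forward capacity minus the backward lower bounds [1, Th. 6.10]. A cut that is not a minimum cut of $G$ gives at least $f_{MF}$. So the least loss is $\kappa(C)/q$, where $\kappa(C)$ is the largest number of arcs of $C$ that cross one minimum cut backwards.

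Minimizing over the covers $C$ that admit a flow gives an integer $\kappa$ such that the best feasible $1/q$-integral flow has value $f_{MF}-\kappa/q$ for all $q\ge m$. Theorem 6 of [13] decides whether $\kappa=0$. Now run the algorithm of Section 5.1 with $p=m$, $q=2m$ and $k=1$. It returns a feasible $1/q$-integral flow of loss at most $1/q$ exactly if $\kappa\le1$. On the other hand, the construction of Case 2 does not depend on $p$ and $q$.

**Corollary 2** *It can be decided in polynomial time whether $\kappa\le1$. For every fixed $k\ge2$ it is $\mathcal{NP}$-hard to distinguish $\kappa\le k$ from $\kappa\ge2k-1$. In particular, deciding whether $\kappa\le2$ is $\mathcal{NP}$-hard.* $\square$

**Remark 1** Theorems 1, 2 and 4 concern acyclic networks only, and Section 2 uses acyclicity throughout. In a digraph with cycles, forcing constraints can also be met by circulations that do not contribute to the flow value. We do not classify classes of such digraphs.
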